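# The Spectral Gap Does Not Control the Almost Sure Rate of Consensus Under Random Topologies With Correlated Links, However Small the Gain

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study consensus over an independent and identically distributed sequence of graphs, whose links may be correlated within a round. Each agent moves a fraction $q$ of the way toward the average of the group it currently belongs to. The usual performance measures are moments of the resulting matrix product, and their decay is governed by the spectral gap of the mean matrix. We show that these measures can fail completely to describe a single long run, for every $q\in(0,1)$. We construct networks, depending on $q$, whose two halves communicate with arbitrarily small probability, and whose almost sure rate is arbitrarily close to that of the complete graph. For rational $q$, this rate exceeds the spectral gap by a power of the number of agents. The ratio is also unbounded for pairwise gossip along random matchings, for every mixing weight below $1/2$. In these networks, under a budget on communication between the halves, every group-averaging distribution that optimizes the gap or the first or second moment is slower than the best one by an arbitrarily large factor.

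**Index Terms**—Consensus, gossip, Lyapunov exponents, random graphs, spectral gap, topology design.

## I. INTRODUCTION

Consensus-based optimization methods inherit their dependence on the network from a product of random stochastic matrices. Matei and Baras [1] analyzed the distributed subgradient method when the communication graphs are independent and identically distributed (i.i.d.), with an arbitrary joint law for the links. Their bounds involve the first two moments, $\eta_m$ and $\rho_m$, of the contraction factor over $m$ rounds. They proposed to choose the distribution of the graph by optimizing these moments, and cautioned that the iterates might converge faster than the bounds indicate.

For positive semidefinite consensus matrices, both moments decay at a rate governed by the spectral gap $g$ of the mean matrix. The gap is also the basis of the designs in [2] and [3]. A single long run, however, exhibits the almost sure rate $R$, which is minus a Lyapunov exponent. The inequality $R\ge g/2$ is standard. The two kinds of rate are compared in [4], where concentration results support the mean square analysis for large networks. Computable guarantees on almost sure rates are given in [5], and the exact rate of convergence in probability is found in [6]. Bénézit, Dimakis, Thiran and Vetterli [7, Sec. II-D] left open the problem of bounding $R$ from above, and asked when the almost sure time scale is equivalent to the one given by the gap.

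Some condition is needed. Exact pairwise averaging can terminate in finite time when the number of agents is a power of two [8], in which case $R=\infty$. In Kifer's example [9], a rare rotation through a right angle changes a Lyapunov exponent by a constant. Choosing a distribution to optimize the exponent is NP-hard for rank-one matrices [10]. All these phenomena use matrices that are far from the identity. For matrices that commute and are close to the identity, $R$ is close to $g$. Lemm and Sutter [11] prove a bound in the same direction for noncommuting matrices that satisfy the hypotheses of the avalanche principle. It is therefore natural to expect that a sufficiently small gain forces $R=O(g)$ on every network.

*We prove that no gain is small enough, and that the failure is as large as the eigenvalues of the matrices permit.* With gain $q\in(0,1)$, all eigenvalues lie in $[1-q,1]$, so that $R\le\log\frac1{1-q}$. Equality holds when the graph is complete in every round. Our results are the following.

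1. For every $q$, this maximum can be approached although the two halves of the network communicate with probability at most $\varepsilon$, so that $g\le q\varepsilon$. For rational $q$, the number of agents is polynomial in $1/\varepsilon$ (Theorem 4.1).
2. The ratio $R/g$ remains unbounded when each agent talks to at most one other agent per round (Theorem 4.2).
3. On the network of the first result, with the same communication budget, optimizing $g$, $\eta_m$ or $\rho_m$ over group-averaging distributions loses a factor of nearly $1/\varepsilon$ in the almost sure rate (Corollary 4.1).

To our knowledge, no unbounded separation was known for i.i.d. positive definite matrices near the identity. Our networks are built for the given gain and activate many links at once. The results do not cover protocols that activate a single link per round.

As in [9], a rare event moves the slow direction into a subspace that contracts quickly. For matrices near the identity, this takes a long coincidence, and the next exchange between the halves would normally undo it. The new ingredient is a tensor product of components running on geometrically spaced time scales. The slow direction stays cancelled as long as any one component is cancelled, and each scale protects it until the next one takes over. The recursion over scales is of the kind used for fractal percolation [12].

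*Notations:* A prime denotes transposition, $\otimes$ the Kronecker product, and $\|\cdot\|$ the Euclidean norm or the induced matrix norm. The vector of all ones is $\mathbb 1$, and $J=\mathbb 1\mathbb 1'/N$. Logarithms are natural unless a base is shown.

*Paper Structure:* Section II defines the protocols and the performance measures. Section III builds the network and proves the estimates on which the results rest. Section IV contains the main theorems, and Section V applies them to system identification.

## II. PROBLEM FORMULATION

### A. Communication Model

There are $N$ agents, and the graphs $G(0),G(1),\dots$ are undirected and i.i.d. In *group averaging with gain* $q\in(0,1)$, each $G(k)$ is a disjoint union of cliques, and

$$x(k+1)=A(k)x(k),\qquad A(k)=(1-q)I+q\,\Pi(k). \tag{1}$$

Here $\Pi(k)$ is the orthogonal projection that replaces each entry by the average over its clique. Thus $A(k)$ is symmetric and stochastic, its diagonal is positive, and its eigenvalues belong to $\{1-q,1\}$. This is a special case of the model of [1].

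*Matching gossip with weight* $w\in(0,1/2)$ is the case in which $q=2w$ and all cliques have at most two agents. A matched agent replaces $x_i$ by $(1-w)x_i+wx_j$, where $j$ is its partner.

A *bisection* divides the agents into two sets $V_+$ and $V_-$ of equal size. Its *crossing probability* is the probability that $G(k)$ contains a link between them. We write

$$v=\frac{\mathbb 1_{V_+}-\mathbb 1_{V_-}}{\sqrt N},\qquad P=J+vv'.$$

The matrix $P$ averages within each half.

### B. Performance Measures

Let $\Phi(k,0)=A(k-1)\cdots A(0)-J$. Its norm is the norm of the product restricted to $\mathbb 1^\perp$. The moments used in [1] and the spectral gap are

$$\eta_m=E\|\Phi(m,0)\|,\qquad \rho_m=E\|\Phi(m,0)\|^2,\qquad g=1-\|E[A(0)]-J\|.$$

By the Furstenberg–Kesten theorem [13], the following limits exist and agree with probability one:

$$R=-\lim_{k\to\infty}\frac1k\log\|\Phi(k,0)\|=-\lim_{k\to\infty}\frac1kE\log\|\Phi(k,0)\|. \tag{2}$$

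We call $R$ the *almost sure rate*, and we put $R_q=\log\frac1{1-q}$.

## III. PRELIMINARY RESULTS

We first record the standard relations among these quantities.

*Proposition 3.1:* For group averaging with gain $q$,

$$(1-g)^m\le\eta_m\le\sqrt{\rho_m}\le\sqrt N(1-g)^{m/2},\qquad \frac g2\le R\le R_q. \tag{3}$$

If a bisection has crossing probability at most $\varepsilon$, then $g\le q\varepsilon$.

*Proof:* By independence and Jensen's inequality, $\eta_m\ge\|E\Phi(m,0)\|=(1-g)^m$. Since $A(k)^2\preceq A(k)$, each round multiplies the expected squared norm of a vector in $\mathbb 1^\perp$ by at most $1-g$. Summing over an orthonormal basis bounds $\rho_m$, and then (2) gives $R\ge g/2$. All singular values of $A(k)$ are at least $1-q$, so $R\le R_q$. Finally, $v'A(k)v$ equals one when no link crosses, and is always at least $1-q$. ■

### A. A Cancelling Word

Fix $w\in(0,1/2)$. Let $\ell\ge3$ be the least integer such that

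$$y:=(1-w)(1-2w)^{\ell-2}\le w^2.$$

Then $t_*:=y/(w(y+w))$ lies in $(0,1)$. For a positive integer $h$, put $h_*=\lfloor t_*h\rfloor$ and $Z=\{-1,1\}^2\times\{1,\dots,h\}$. Define three involutions of $Z$:

$$\begin{aligned}
\pi_1(z_1,z_2,i)&=\begin{cases}(z_2,z_1,i),& i\le h_*,\\ (z_1,z_2,i),& i>h_*,\end{cases}\\
\pi_2(z_1,z_2,i)&=(-z_1,z_2,i),\\
\pi_3(z_1,z_2,i)&=(-z_2,-z_1,i).
\end{aligned}$$

Each involution defines a matching. Its gossip matrix $B_a$ is the symmetric contraction given by $(B_ax)(z)=(1-w)x(z)+wx(\pi_az)$. Let $\varphi$ be the unit vector $\varphi(z_1,z_2,i)=z_1/\sqrt{4h}$. We call $\omega=(1,2,\dots,2,3)$, of length $\ell$, the *cancelling word*.

*Lemma 3.1:* The number $\delta=|\varphi'B_3B_2^{\ell-2}B_1\varphi|$ is at most $1/h$. If $w$ is rational and $h$ is the denominator of $t_*$, then $\delta=0$.

*Proof:* Let $\psi(z_1,z_2,i)=z_2/\sqrt{4h}$. Denote by $\varphi_i,\psi_i$ the restrictions of $\varphi,\psi$ to the four points with last entry $i$. These vectors are mutually orthogonal, with squared norm $1/h$. We have

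$$B_2\varphi_i=(1-2w)\varphi_i,\qquad B_2\psi_i=\psi_i,\qquad B_3\varphi_i=(1-w)\varphi_i-w\psi_i.$$

Also, $B_1\varphi_i=(1-w)\varphi_i+w\psi_i$ for $i\le h_*$, and $B_1\varphi_i=\varphi_i$ otherwise. Therefore

$$(B_3\varphi)'B_2^{\ell-2}B_1\varphi=\frac{h_*}h\big((1-w)y-w^2\big)+\Big(1-\frac{h_*}h\Big)y=w(y+w)\Big(t_*-\frac{h_*}h\Big).$$

Both assertions follow. ■

### B. The Network

The agents are the points of $Z^D$, so that $N=(4h)^D$. We call the $D$ factors *coordinates*. An agent belongs to $V_+$ or $V_-$ according to the product of its $D$ entries $z_1$. This is a bisection, and

$$v=\varphi\otimes\cdots\otimes\varphi.$$

A *schedule* assigns one of two kinds of instruction to each round.

- In a *local round*, communication stays within $V_+$ and within $V_-$. The graph is specified in Section IV.
- Otherwise, one coordinate $c$ is *served* a symbol $a\in\{1,2,3\}$. The graph is the matching obtained by applying $\pi_a$ to coordinate $c$. Its matrix is the Kronecker product with $B_a$ in position $c$ and identities elsewhere.

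A product $X$ of matrices of the second kind has the form $\bigotimes_cX_c$, where $X_c$ is the ordered product for the symbols served to $c$. Hence $v'Xv=\prod_c\varphi'X_c\varphi$, and each factor has modulus at most one. By Lemma 3.1,

$$|v'Xv|\le\delta\quad\text{if the symbols served to some coordinate spell exactly }\omega. \tag{4}$$

Let $\mathcal I$ be an interval of rounds. A nonlocal round $r\in\mathcal I$ is a *barrier* of $\mathcal I$ if the following holds: for all local rounds $s<r<t$ in $\mathcal I$, the symbols served to some coordinate strictly between $s$ and $t$ spell exactly $\omega$. The coordinate may depend on $s$ and $t$.

Fix an integer $b\ge10$. An interval whose length $T$ is a multiple of $b$ is *good* if it has at most $T/b$ nonlocal rounds, and each of its $b$ consecutive equal parts contains a barrier of the whole interval.

The next lemma shows that an i.i.d. schedule can make most intervals good while being local nearly all the time.

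*Lemma 3.2:* There is a constant $C_0=C_0(\ell,b)$ with the following property. For every $\varepsilon\in(0,1/2]$ there are integers

$$2\le D\le C_0\log(1/\varepsilon),\qquad 1/\varepsilon\le T\le\varepsilon^{-C_0},$$

and an i.i.d. schedule on $D$ coordinates, such that a round is nonlocal with probability at most $\varepsilon$, and an interval of length $T$ is good with probability at least $1-4/b$. None of these objects depends on $h$.

*Proof:* Set

$$p_0=e^{-6}(2\ell b^2)^{-\ell},\qquad n=\lceil4(\log b)/p_0\rceil.$$

Choose $T_*=T_*(\ell,b)\ge\max\{2b\ell,8nb^2\}$ so that $b^2e^{-t/(8b)}\le e^{-6}t^{-\ell}$ for all $t\ge T_*$. Let $T_0$ be the least multiple of $b$ that is at least $\max\{T_*,4n/\varepsilon\}$. Put

$$\zeta=e^{-6}T_0^{-\ell},\qquad L=2+\lceil\log_2(1/\zeta)\rceil,\qquad T_j=b^jT_0,\qquad T=T_L.$$

Note that $\zeta\le b^{-2}$. We use one coordinate of level $0$ and $n$ coordinates of each level $1,\dots,L$, listed in order of increasing level. Thus $D=1+nL$, and the stated bounds on $D$ and $T$ hold.

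In each round, a coordinate of level $j$ *proposes* each of the three symbols with probability $1/T_j$, and proposes nothing otherwise. Proposals are independent over coordinates and rounds. The first coordinate in the list that makes a proposal is served that symbol. If there is no proposal, the round is local. The probability of a nonlocal round is at most

$$\frac3{T_0}+\frac{3n}{(b-1)T_0}\le\frac{4n}{T_0}\le\min\Big\{\varepsilon,\frac1{2b^2}\Big\}. \tag{5}$$

*Step 1: covering an interval.* Let $1\le j\le L$, and let $\mathcal I$ have length $T_j$. Divide it into $b$ equal *children*, and divide each child into $b$ equal *cells*. A coordinate *marks* a cell if the symbols served to it during $\mathcal I$ spell exactly $\omega$ and all lie in that cell. Call $\mathcal I$ *covered* if every cell is marked by a coordinate of level $j$. We claim that, for each event $F$ determined by the proposals of levels below $j$,

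$$\Pr(F\cap\{\mathcal I\text{ is not covered}\})\le b^{-2}\Pr(F)+\zeta. \tag{6}$$

A cell has length $K=T_j/b^2\ge T_0/b\ge2\ell$. Let $H$ be the event that at least half of the rounds of every cell are local. By (5) and Hoeffding's inequality,

$$\Pr(H^c)\le b^2e^{-K/8}\le\zeta.$$

Fix a cell and a coordinate $c$ of level $j$. Call a round *free for $c$* if no earlier coordinate makes a proposal in it. Let $H_c$ be the event that at least half of the rounds of the cell are free for $c$. This event contains $H$, and it is determined by the earlier coordinates.

The coordinate $c$ marks the cell if it proposes $\omega$ in $\ell$ free rounds of the cell and proposes nothing else in $\mathcal I$. On $H_c$, the conditional probability of this, given the earlier coordinates, is at least

$$\binom{\lceil K/2\rceil}{\ell}T_j^{-\ell}\Big(1-\frac3{T_j}\Big)^{T_j}\ge\Big(\frac K{2\ell T_j}\Big)^{\ell}e^{-6}=p_0.$$

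Reveal the $n$ coordinates of level $j$ one at a time. The probability that $F$ and all the events $H_c$ hold, while none of these coordinates marks the cell, is at most $(1-p_0)^n\Pr(F)\le b^{-4}\Pr(F)$. Summing over the $b^2$ cells and adding $\Pr(H^c)$ proves (6).

*Step 2: extending a barrier.* Let $\mathcal I$ have length $T_j$. Call $r\in\mathcal I$ a *$j$-barrier* if the following two conditions hold.

- The coordinate of level $0$ is served in round $r$.
- For all rounds $s<r<t$ of $\mathcal I$ in which that coordinate is not served, the symbols served strictly between $s$ and $t$ to some coordinate of level at most $j$ spell exactly $\omega$.

A $j$-barrier is a barrier. Being a $j$-barrier depends only on the proposals made during $\mathcal I$ at levels at most $j$. Call a $j$-barrier *central* if it is not among the first or the last $T_j/b$ rounds. Let $\beta_j$ be the probability that $\mathcal I$ has a central $j$-barrier.

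For $j=0$, it suffices that the coordinate of level $0$ proposes $\omega$ in $\ell$ prescribed consecutive central rounds, and nothing else in $\mathcal I$. Hence $\beta_0\ge T_0^{-\ell}(1-3/T_0)^{T_0}\ge\zeta$.

For $j\ge1$, suppose that $\mathcal I$ is covered. Then *every central $(j-1)$-barrier $r$ of a child is a $j$-barrier of $\mathcal I$*. Indeed, take $s<r<t$ as in the definition. If both lie in the child, the required coordinate exists by assumption. Otherwise, since $r$ is central, the first or the last cell of the child lies strictly between $s$ and $t$. A coordinate marking that cell is served exactly $\omega$ between $s$ and $t$.

Let $F$ be the event that one of the $b-2$ inner children has a central $(j-1)$-barrier. The children are independent, so (6) yields

$$\beta_j\ge(1-b^{-2})\big(1-(1-\beta_{j-1})^{b-2}\big)-\zeta. \tag{7}$$

*Step 3: solving the recursion.* By concavity, $1-(1-a)^8\ge3.5a$ for $0\le a\le1/4$. If $\beta_{j-1}\ge a$ with $\zeta\le a\le1/4$, then (7) gives

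$$\beta_j\ge0.99\cdot3.5a-a\ge2a.$$

By induction, $\beta_j\ge\min\{2^j\zeta,1/2\}$, and so $\beta_{L-2}\ge1/2$. Since $2^{2-b}\le b^{-2}$, one more use of (7) gives $\beta_{L-1}\ge1-3b^{-2}$.

Now consider an interval of length $T$. Some child lacks a central $(L-1)$-barrier with probability at most $3/b$. By (6), the interval is not covered with probability at most $2/b^2$. By (5) and Markov's inequality, it has more than $T/b$ nonlocal rounds with probability at most $1/(2b)$. These probabilities sum to less than $4/b$. If none of the three events occurs, the interval is good by Step 2. ■

### C. Contraction Over a Good Interval

For $\theta\in(0,1)$, let $\Psi_\theta(t,s)$ be the product of the matrices of rounds $s,\dots,t-1$, restricted to $\mathbb 1^\perp$, when every local round uses the matrix $(1-\theta)I+\theta P$.

*Lemma 3.3:* If the interval $\{0,\dots,T-1\}$ is good, then

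$$\|\Psi_\theta(t,0)\|\le\delta+(b+1)(1-\theta)^{t-3T/b},\qquad 0\le t\le T. \tag{8}$$

*Proof:* On $\mathbb 1^\perp$ we have $P=vv'$. Keep the schedule fixed. Form an auxiliary random set $S$ by including each local round before $t$ independently with probability $\theta$. Let $Y_S$ be the product in which the rounds of $S$ use $vv'$ and the other local rounds use $I$. Then $\|Y_S\|\le1$, and expanding the product gives $\Psi_\theta(t,0)=E_S[Y_S]$.

Select one barrier in each of the $b$ parts. If $S$ has elements on both sides of a selected barrier, then two consecutive elements of $S$ enclose it. In that case $Y_S$ contains a factor $vv'Xvv'$ to which (4) applies, and hence $\|Y_S\|\le\delta$.

Otherwise $S$ lies in one of the $b+1$ segments into which the selected barriers divide the interval. Each segment has length at most $2T/b$, and there are at most $T/b$ nonlocal rounds. So at least $t-3T/b$ local rounds before $t$ lie outside a given segment. The probability that $S$ avoids all of them is at most $(1-\theta)^{t-3T/b}$. A union bound over the segments completes the proof. ■

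The last lemma will allow us to replace the two large cliques by random matchings.

*Lemma 3.4:* Let $N\ge16$ be a multiple of four. Let $U$ be the permutation matrix of independent uniform perfect matchings of $V_+$ and $V_-$. For all vectors $x,u$,

$$E[x'(U-P)x]\le0,\qquad E\big[(u'(U-P)x)^2\big]\le\frac6N\|u\|^2\|x\|^2. \tag{9}$$

*Proof:* Since $U-P=(I-P)U(I-P)$, we may assume that $x$ and $u$ sum to zero on each half. First consider unit vectors on one half, of size $\nu=N/2$. A given link is used with probability $1/(\nu-1)$. Thus $E[x'Ux]=-1/(\nu-1)$, which gives the first inequality.

For a link $e=\{i,j\}$, put $a_e=u_ix_j+u_jx_i$. Then $u'Ux$ is the sum of $a_e$ over the links used. We have $\sum_ea_e=-u'x$ and $\sum_ea_e^2\le2$. The sum of $a_ea_f$ over ordered pairs of disjoint links equals

$$\Big(\sum_ea_e\Big)^2+\sum_ea_e^2-\sum_i\Big(\sum_{e\ni i}a_e\Big)^2\le3.$$

Consequently, as $\nu\ge8$,

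$$E[(u'Ux)^2]\le\frac2{\nu-1}+\frac3{(\nu-1)(\nu-3)}\le\frac3\nu.$$

Combining the two halves by the Minkowski and Cauchy–Schwarz inequalities gives the second inequality. ■

## IV. MAIN RESULTS—ALMOST SURE RATES

Our first result says that a bottleneck, however severe, need not reduce the almost sure rate appreciably.

*Theorem 4.1:* Let $q,\sigma\in(0,1)$. There is a constant $C=C(q,\sigma)$ such that, for every $\varepsilon\in(0,1/2]$, there exist $N$ and an i.i.d. group-averaging protocol with gain $q$ on $N$ agents, using at most $C\log(1/\varepsilon)$ graphs, with the following properties.

- a) A bisection has crossing probability at most $\varepsilon$. In particular, $g\le q\varepsilon$ and $\eta_m\ge(1-q\varepsilon)^m$ for all $m$.
- b) The almost sure rate satisfies $R\ge(1-\sigma)R_q$. More precisely, for some $\tau\le\varepsilon^{-C}$ and all $k\ge\tau$,
$$\Pr\Big(\|\Phi(k,0)\|>(1-q)^{(1-\sigma)k}\Big)\le e^{-k/\tau}. \tag{10}$$
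- c) We have $\log N\le\varepsilon^{-C}$. If $q$ is rational, then $N\le\varepsilon^{-C}$, and hence $R/g\ge(1-\sigma)N^{1/C}$.

*Proof:* Take $w=q/2$ and $b=\lceil10/\sigma\rceil$, and use the schedule of Lemma 3.2. In a local round, let the graph consist of the two cliques $V_+$ and $V_-$. Its matrix is $(1-q)I+qP$. There are at most $3D+1$ graphs, and their union is connected because $\pi_2$ exchanges the halves. Part a) follows from Proposition 3.1.

Recall that $T\ge1/\varepsilon$. By replacing $\varepsilon$ with a smaller constant if necessary, which only changes $C$, we may assume that $b+2\le(1-q)^{-T/b}$.

If $q$ is rational, choose $h$ as in Lemma 3.1, so that $\delta=0$ and $h$ depends only on $q$. Otherwise choose $h=\lceil(1-q)^{-T}\rceil$. In both cases $\delta\le(1-q)^T$. The size bounds in c) follow from $N=(4h)^D$.

Divide time into consecutive intervals of length $T$. By Lemma 3.3 with $\theta=q$, the product over a good interval has norm on $\mathbb 1^\perp$ at most

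$$(b+2)(1-q)^{T-3T/b}\le(1-q)^{(1-4/b)T}.$$

The product over any other interval has norm at most one.

Let $\tau=b^2T$ and $k\ge\tau$. The first $k$ rounds contain $r=\lfloor k/T\rfloor\ge(1-1/b)k/T$ complete intervals. These are independent, and each is good with probability at least $1-4/b$. By Hoeffding's inequality, at least $(1-5/b)r$ of them are good, except with probability at most $e^{-2r/b^2}\le e^{-k/\tau}$. Since

$$(1-4/b)(1-5/b)(1-1/b)\ge1-\sigma,$$

we obtain (10). The Borel–Cantelli lemma gives the bound on $R$. Finally, $R_q\ge q$ implies $R/g\ge(1-\sigma)/\varepsilon$, which completes c). ■

The second result shows that an unbounded separation does not require large groups.

*Theorem 4.2:* Let $w\in(0,1/2)$, $\sigma\in(0,1)$ and $\kappa=(1-w)^2+w^2$. There is a constant $C=C(w,\sigma)$ such that, for every $\varepsilon\in(0,1/2]$, there exists an i.i.d. matching gossip protocol with weight $w$ on $N\le\exp(\varepsilon^{-C})$ agents, in which a bisection has crossing probability at most $\varepsilon$, and

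$$g\le2w\varepsilon,\qquad R\ge\frac{1-\sigma}2\log\frac1\kappa. \tag{11}$$

*Proof:* Take $b=\lceil10/\sigma\rceil$ and the schedule of Lemma 3.2. As before, we may assume that $T$ exceeds any given constant depending on $w$ and $\sigma$. In each local round $t$, use a fresh random matching $U(t)$ as in Lemma 3.4, so that

$$A(t)=(1-w)I+wU(t)=\big[(1-w)I+wP\big]+w\big(U(t)-P\big).$$

Choose $h=\lceil24T^2(1-w)^{-2T}\rceil$. Since $N\ge h$,

$$\delta+T\sqrt{6/N}\le(1-w)^T. \tag{12}$$

The bounds on $N$ and $g$ follow as in Theorem 4.1.

Condition on a schedule for which $\{0,\dots,T-1\}$ is good, and fix a unit vector $x(0)\perp\mathbb 1$. Variation of constants gives

$$x(t)=\Psi_w(t,0)x(0)+w\sum_{s<t,\ s\text{ local}}\Psi_w(t,s+1)\big(U(s)-P\big)x(s).$$

The matrices $\Psi_w$ are now deterministic contractions. Moreover, $\|x(s)\|\le1$, and $x(s)$ is independent of $U(s)$. Hence (8), (9) and (12) imply

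$$\big(E[(v'x(t))^2]\big)^{1/2}\le\|\Psi_w(t,0)\|+T\sqrt{6/N}\le(b+2)(1-w)^{t-3T/b}.$$

It follows that

$$E[(v'x(t))^2]\le(b+2)^2\kappa^{t-3T/b},\qquad0\le t\le T. \tag{13}$$

For $t\ge3T/b$ this uses $(1-w)^2\le\kappa$. For smaller $t$ it holds because the left side is at most one.

A nonlocal round does not increase the norm. In a local round, the first inequality in (9) gives

$$\begin{aligned}
E\|x(t+1)\|^2&=\kappa E\|x(t)\|^2+2w(1-w)E[x(t)'U(t)x(t)]\\
&\le\kappa E\|x(t)\|^2+E[(v'x(t))^2].
\end{aligned}$$

At least $T-t-1-T/b$ local rounds of the interval follow round $t$. Iterating and using (13), we get

$$E\|x(T)\|^2\le\kappa^{T-T/b}+T(b+2)^2\kappa^{T-1-4T/b}\le\kappa^{(1-5/b)T}, \tag{14}$$

where the last step holds for $T$ large enough.

Let $\Gamma_r$ be the number of good intervals among the first $r$. The bound (14) holds for every initial unit vector in $\mathbb 1^\perp$, and different intervals use independent matchings. Iterating it and summing over an orthonormal basis yields

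$$E\big[\|\Phi(rT,0)\|^2\mid\text{schedule}\big]\le N\kappa^{(1-5/b)T\Gamma_r}.$$

By Jensen's inequality and $E\Gamma_r\ge(1-4/b)r$,

$$E\log\|\Phi(rT,0)\|\le\tfrac12\log N-\tfrac12(1-9/b)\,rT\log(1/\kappa).$$

Together with (2), this proves (11). ■

*Remark 4.1:* A uniform perfect matching of all $N$ agents multiplies the expected squared disagreement by $\kappa-2w(1-w)/(N-1)$. Thus $\frac12\log(1/\kappa)$ is the limiting root mean square rate of this protocol on the complete graph.

We now turn to the design question raised in [1]. We impose a budget on costly links, in the spirit of [3].

*Corollary 4.1:* Take $q,\sigma,\varepsilon,N$ and the bisection from Theorem 4.1. Consider all i.i.d. group-averaging protocols with gain $q$ whose crossing probability is at most $\varepsilon$. Every protocol in this class that maximizes $g$, or minimizes $\eta_m$ or $\rho_m$ for some $m\ge1$, has

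$$R\le\varepsilon R_q.$$

The class also contains a protocol with $R\ge(1-\sigma)R_q$.

*Proof:* The last assertion is Theorem 4.1. For $s\in\{1,2\}$, the matrix $E[A(0)^{\otimes s}]$ is positive semidefinite. Jensen's inequality for its spectral measure at $v^{\otimes s}$ gives

$$\begin{aligned}
E\|\Phi(m,0)\|^s&\ge(v^{\otimes s})'\big(E[A(0)^{\otimes s}]\big)^mv^{\otimes s}\\
&\ge\big(E[(v'A(0)v)^s]\big)^m\ge\big(1-\varepsilon+\varepsilon(1-q)^s\big)^m.
\end{aligned}$$

Similarly, $g\le1-E[v'A(0)v]\le q\varepsilon$.

Consider the protocol that uses the complete graph with probability $\varepsilon$ and the two cliques otherwise. On $\mathbb 1^\perp$ the complete graph acts as $(1-q)I$, so this protocol attains all the bounds above.

Every optimizer must therefore have crossing probability exactly $\varepsilon$, with $v'Av=1-q$ whenever a link crosses. Since $A\succeq(1-q)I$, this forces $Av=(1-q)v$ in those rounds. In all other rounds $Av=v$. By the law of large numbers, $\|\Phi(k,0)v\|$ decays at the rate $\varepsilon R_q$, and so $R\le\varepsilon R_q$. ■

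### A. Discussion of the Results

The theorems are consistent with (3). With probability at least $(1-\varepsilon)^k$, no message crosses the bisection during the first $k$ rounds. This event alone keeps the moments large, but it has no bearing on the almost sure rate. For the question of [7], the conclusion is that independence in time, symmetry, positive definiteness and closeness to the identity do not together make the two time scales equivalent.

There is also a consequence for general random matrix products. On $\mathbb 1^\perp$, the matrices of Theorem 4.1 satisfy $\lambda_{\max}(E\log A)\ge-\varepsilon R_q$, whereas their top Lyapunov exponent is at most $-(1-\sigma)R_q$. Under the hypotheses of the avalanche principle, [11, Cor. 3.4] bounds the exponent from below by $\lambda_{\max}(E\log A)$ minus an error term. Our examples show that i.i.d. positive definite matrices near the identity admit no such bound with an error $o(R_q)$ uniform in the dimension.

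The construction has limitations. It depends on an exact or extremely accurate cancellation, and we make no claim about what happens when the gain is perturbed with the graphs held fixed. The constant $C$ is very large when the gain is small. The tensor structure requires correlated links, and we do not settle whether $R=O(g)$ for gossip with a small weight and one link per round.

## V. APPLICATION—DISTRIBUTED SYSTEM IDENTIFICATION

In the identification problem of [1, Sec. V], agent $i$ holds measurements $X_i$ and has the cost $f_i(x)=\|X_i-Fx\|^2$. The common regression matrix $F$ has orthonormal columns. Thus $\nabla f_i(x)=2(x-\hat x_i)$, where $\hat x_i=F'X_i$. The parameters decouple, so we consider one of them.

Fix a stepsize $\alpha\in(0,1/2)$ and put $\gamma=1-2\alpha$. Run the consensus-based gradient method on the graphs of Theorem 4.1, with consensus gain $q\gamma$. The iteration is

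$$\begin{aligned}
x(k+1)&=\big[(1-q\gamma)I+q\gamma\Pi(k)\big]x(k)-2\alpha\big(x(k)-\hat x\big)\\
&=\gamma A(k)x(k)+2\alpha\hat x,
\end{aligned} \tag{15}$$

with $A(k)$ as in (1). Let $e(k)$ be the difference between two runs of (15) on the same graph sequence, and let $z(k)=(I-J)e(k)$. For noiseless data, the second run can be taken constant and equal to the true parameter. Then $z(k)$ is the disagreement among the agents.

*Corollary 5.1:* With probability one, for all initial conditions,

$$\limsup_{k\to\infty}\|z(k)\|^{1/k}\le\gamma(1-q)^{1-\sigma}.$$

Nevertheless, if $e(0)=v$, then $E\|z(k)\|\ge\gamma^k(1-q\varepsilon)^k$ for every $k$.

*Proof:* By (15), $z(k)=\gamma^k\Phi(k,0)e(0)$, so Theorem 4.1 gives the first assertion. For the second,

$$E\|\Phi(k,0)v\|\ge v'(E[A(0)])^kv\ge(v'E[A(0)]v)^k\ge(1-q\varepsilon)^k.\qquad■$$

The improvement concerns the transient disagreement only. The average of $e(k)$ still contracts by exactly $\gamma$ per round.

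## VI. CONCLUSION

For every gain in $(0,1)$, we constructed i.i.d. topologies with correlated links whose spectral gap is arbitrarily small and whose almost sure consensus rate is nearly the largest possible. For group averaging with a rational gain, the separation is polynomial in the number of agents. For matching gossip, it is unbounded at every weight below $1/2$. The moments of the contraction factor still give valid guarantees, but a distribution that optimizes them under a communication budget can be arbitrarily far from optimal for the almost sure rate.
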